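# The Best Sampling Weights for Random Walk Gradient Descent on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In random walk gradient descent, a model travels over a graph of $N$ nodes and takes a gradient step on the convex, $L_i$-smooth loss of each node it visits. Ayache and El Rouayheb proposed a Metropolis–Hastings walk with target proportional to $L_i$, in order to replace $\sup L$ by the average $\overline L$ in the convergence rate. We determine how much any choice of target can achieve. For every irreducible Markov chain, we find the worst-case error up to an absolute constant. This is for losses with a common minimizer, steps at most $1/L_i$, and horizons beyond a polynomial in the chain's hitting time and $\overline L/\inf L$.**

**Suppose further that the $L_i$ are placed at random and none exceeds half their sum. On every graph, a target that depends only on a node's own $L_i$ leaves $\sup L$ in the rate with probability at least $0.9$. On a $\Delta$-regular expander, the best target achieves the average of the $N/\Delta$ largest $L_i$, with high probability and up to logarithmic factors. We construct such a target. For arbitrary graphs and placements, a semidefinite program gives the optimum up to a constant.**

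***Index Terms*—Random walks, importance sampling, lower bounds, decentralized learning.**

## I. Introduction

Suppose that each node of a graph holds private data, and that node 1 wants a model that fits all of it. In Random Walk Gradient Descent (RWGD), the model passes from neighbor to neighbor and is updated at every stop. Ayache and El Rouayheb [1] asked how the nodes should be sampled to make this process fast. Following centralized importance sampling [2], they used a Metropolis–Hastings (MH) walk that visits node $i$ in proportion to its smoothness constant $L_i$. Their bound has $\overline L$ where the bound for the uniform walk has $\sup L$.

Both bounds also contain terms that depend on the transition matrix, and reweighting changes those terms. To rank walks, one needs the true rate of each. Our contributions are as follows.

1. We assign an *effective smoothness* $L_{\rm eff}(P)$ to every irreducible chain $P$. When the losses share a minimizer and steps are at most $1/L_i$, the best worst-case error of RWGD is $\Theta(L_{\rm eff}R^2/T)$. Here $R$ is the diameter of the domain and $T$ exceeds a polynomial threshold. The constants are absolute, and the chain need not be reversible.
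2. For randomly placed constants, none exceeding half their sum, the weighted walk of [1] has $L_{\rm eff}=\Omega(\sup L)$ with probability at least $0.9$, on every graph. So does any other target that is a function of $L_i$ alone.
3. Under the same assumptions, the best MH target on a $\Delta$-regular expander achieves the average of the $N/\Delta$ largest constants, with high probability and up to logarithmic factors. This average moves from order $\overline L$ at bounded degree to order $\sup L$ on dense graphs. We attain it by weighting the *paths* that lead to nodes with large $L_i$.
4. For every graph and placement, we characterize the least $L_{\rm eff}$ over MH walks, and over reversible walks, up to absolute constants.

The lower bounds concern the plain gradient update. They do not cover momentum or variance reduction.

## II. Model

### A. Network model and problem formulation

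Let $G=(V,E)$ be a connected graph with $V=\{1,\dots,N\}$ and $N\ge2$. It has diameter $D$, and its smallest and largest degrees are $\Delta_{\min}$ and $\Delta_{\max}$. The goal is to minimize
$$f(w)=\frac1N\sum_{i=1}^N f_i(w)$$
over a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $R$. Let $w^*$ be a minimizer.

A *walk* is an irreducible Markov chain $(v_t)$ that moves along an edge or stays put. Its transition matrix $P$ may depend on $G$ and on the smoothness constants, but not otherwise on the losses. Its stationary law is $\pi$. Starting from $w_0\in\mathcal W$, RWGD performs
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta_t\nabla f_{v_t}(w_t)\big).\tag{1}$$
The MH walk with target $\pi$ proposes a uniformly chosen neighbor, as in [1]. On each edge it satisfies
$$\pi_uP(u,v)=\min\Big\{\frac{\pi_u}{\deg u},\frac{\pi_v}{\deg v}\Big\}.\tag{2}$$

### B. Existing algorithms and bounds

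*Markov chain SGD:* The general analyses in [1], [3]–[6] pay for a mixing time or a related constant. Even [5] removes this dependence when the losses share a minimizer and each is strongly convex. His hitting-time lower bound constrains only the smoothness of $f$, and the lower bounds in [6] use specially built chains. These results do not rank walks for given $L_1,\dots,L_N$.

*Weighted walks:* The closest work is by Liu, Dwyer and El Rouayheb [7]. They identify *entrapment* of the weighted walk at nodes with large $L_i$ on sparse graphs, and add random jumps to counter it. Their guarantee assumes strongly convex local losses and has a bias term. It does not identify the best target.

*Fast chains:* The duality between fast reversible chains and graph embeddings appears in [8], and spanning-tree weights are used to speed up chains in [9]. We adapt both ideas to the constraint (2).

## III. Algorithm

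By (2), raising $\pi_j$ alone cannot make the walk enter $j$ more often than its neighbors propose it. We therefore also raise the weights along a path from node 1 to $j$.

Put $\ell_i=L_i/\sum_jL_j$ and $k=\lceil N/\Delta_{\min}\rceil$. Let $S$ consist of the nodes holding the $k$ largest constants, and let $L_{[k]}$ be the average of those constants. Fix a breadth-first tree rooted at node 1, and define
$$\nu_i=\ell_i\mathbf 1\{i\in S\}+\frac{\ell(S)}N,\qquad F_v=\sum_{i\in\text{subtree of }v}\nu_i,\qquad Z=\sum_v\deg(v)F_v .$$
Our target is
$$\pi_v=\frac13\Big(\frac1N+\ell_v+\frac{\deg(v)F_v}{Z}\Big).\tag{3}$$
It is computed once, from the graph and the constants $L_i$.

**Algorithm 1** Tree-Weighted Random Walk GD

> **Initialization:** node $v_0$, model $w_0$, parameter $\gamma$, and the MH walk $P$ with target (3).
>
> **for** $t=0$ **to** $T-1$: apply (1) with $\eta_t=\gamma/(N\pi_{v_t})$, then draw $v_{t+1}\sim P(v_t,\cdot)$.
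>
> **Return:** $\bar w_T=\sum_{t<T}r_{v_t}w_t\big/\sum_{t<T}r_{v_t}$, where $r_i=\ell_i/\pi_i$.

The same loop can be run with any walk $P$, and we analyze it in that generality.

## IV. Convergence Analysis

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

**Assumption 1.** *Each $f_i$ is convex on $\mathbb R^d$ and has an $L_i$-Lipschitz gradient, with $L_i>0$.*

**Condition 1.** *The steps satisfy $0\le\eta_t\le1/L_{v_t}$, and the output is a convex combination of $w_0,\dots,w_T$. The steps and the combination may depend on the losses and on the entire trajectory.*

For disjoint nonempty $A,B\subset V$, let
$$\operatorname{cap}(A,B)=\sum_{x\in A}\pi_x\,\mathbb P_x(\text{the walk reaches }B\text{ before returning to }A).$$
This is the long-run number of round trips between $A$ and $B$ per step. It is symmetric in $A,B$ and unchanged by time reversal. Define
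$$\kappa=\max\Big\{\max_ir_i,\ \max_{A,B}\frac{\min\{\ell(A),\ell(B)\}}{\operatorname{cap}(A,B)}\Big\},\qquad L_{\rm eff}(P)=\kappa\overline L .$$
Independent sampling from $\ell$ has $\kappa\le2$.

Let $H$ be the largest of the expected hitting times, the expected return times, and the numbers $1/\ell_i$. Then $\pi_i\ge1/H$, $\operatorname{cap}(A,B)\ge1/(2H)$ and $1\le\kappa\le H$. The residual at the optimum is measured by
$$\zeta^2=\frac1N\sum_i\frac{\overline L}{L_i}\|\nabla f_i(w^*)\|^2 .$$

**Theorem 1** (Rate of any walk). *Under Assumption 1, run Algorithm 1 with any walk $P$ and any starting node. If $0<\gamma\le c/L_{\rm eff}$ and $T\ge H^C$, then Condition 1 holds and*
$$\mathbb Ef(\bar w_T)-f(w^*)\le C\Big(\frac{R^2}{\gamma T}+\gamma\kappa\zeta^2\Big).$$
*The best such $\gamma$ gives $O\big(L_{\rm eff}R^2/T+\zeta R\sqrt{\kappa/T}\big)$.*

**Theorem 2** (Matching lower bound). *Fix any walk, any constants $L_i$, and $T\ge2H$. There are least-squares losses on $\mathbb R^3$ with these constants and $\zeta=0$, a ball $\mathcal W$ of diameter $R$, and a starting node and model, such that every run of (1) obeying Condition 1 has expected error at least $cL_{\rm eff}R^2/T$.*

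Thus $L_{\rm eff}$ ranks walks when $\zeta=0$, which is the regime that [1] uses to compare its two algorithms. We do not claim that the term containing $\zeta$ is optimal.

**Assumption 2.** *A fixed list of constants, none exceeding half their sum, is assigned to the nodes by a uniformly random permutation.*

**Theorem 3** (Weighting a node by its own constant). *Under Assumption 2, fix any graph, any positive function $\varphi$, and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, the MH walk with target $\pi_i\propto\varphi(L_i)$ has*
$$L_{\rm eff}\ge\frac\varepsilon2\sup L .$$

Let $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the MH walk with uniform target.

**Theorem 4** (The best target).

*(a) For every graph and placement, the target (3) has*
$$L_{\rm eff}\le C\Big(t_{\rm rel}+\frac{\Delta_{\max}}{\Delta_{\min}}D^2\Big)L_{[k]} .$$

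*(b) Under Assumption 2, with probability at least $1-N^{-5}$, all MH targets simultaneously have*
$$L_{\rm eff}\ge\frac{L_{[k]}}{6\log_2N}.$$
*This extends to every walk that accepts or rejects a uniformly proposed neighbor, whether or not it is reversible.*

If $t_{\rm rel}$ and $\Delta_{\max}/\Delta_{\min}$ are bounded, then $D=O(\log N)$, and the two parts agree within a factor $O(\log^3N)$. This covers regular expanders. With high probability, it also covers Erdős–Rényi graphs of mean degree at least $C\log N$.

For general graphs and placements, consider maps $\phi:V\to\mathbb R^N$ and their variance $\operatorname{Var}_\ell\phi=\frac12\sum_{i,j}\ell_i\ell_j\|\phi_i-\phi_j\|^2$. Define
$$U_{\rm MH}=\max\Big\{\operatorname{Var}_\ell\phi:\sum_{\{u,v\}\in E,\ u,v\in X}\|\phi_u-\phi_v\|^2\le\sum_{v\in X}\deg v\ \text{ for all }X\subseteq V\Big\},$$
$$U_{\rm rev}=\max\big\{\operatorname{Var}_\ell\phi:\|\phi_u-\phi_v\|\le1\text{ for all }\{u,v\}\in E\big\}.$$
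Both are semidefinite programs in the Gram matrix of $\phi$. Also let $\mu_p=\sum_{i,j}\ell_i\ell_j\operatorname{dist}(i,j)^p$.

**Theorem 5** (Every graph and placement).

*(a) Over MH targets, $\inf L_{\rm eff}\asymp(1+U_{\rm MH})\overline L$.*

*(b) Over reversible walks, $\inf L_{\rm eff}\asymp(1+U_{\rm rev})\overline L$, and $c\mu_2/\log^2N\le U_{\rm rev}\le\mu_2/2$.*

*(c) Every walk has $L_{\rm eff}\ge c\overline L\mu_1/\log N$.*

## V. Technical proofs

Write $\|h\|_\ell^2=\sum_i\ell_i\|h(i)\|^2$. We use the Poisson equation, as is standard in stochastic approximation [10]. For reversible chains, the first lemma is a form of Maz'ya's capacitary inequality; see [11]. We prove it without reversibility. The quantity it controls is a weighted version of Chatterjee's singular-value relaxation time [12].

**Lemma 1.** *Let $\psi$ be a scalar or vector function on $V$ with $\sum_i\ell_i\psi(i)=0$. The unique solution of*
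$$u-Pu=r\psi,\qquad\sum_i\ell_iu(i)=0\tag{4}$$
*satisfies $\|u\|_\ell,\|Pu\|_\ell\le C_0\kappa\|\psi\|_\ell$, for an absolute constant $C_0\ge1$.*

*Proof.* The solution exists and is unique because $r\psi$ has $\pi$-mean zero and $P$ is irreducible. It suffices to treat scalar functions. For a set $A$ with $\ell(A)\ge1/2$ and hitting time $T_A\ge0$, put
$$G_A\psi(x)=\mathbb E_x\sum_{t<T_A}r_{v_t}\psi(v_t).$$
We first show that $G_A$ has norm at most $C\kappa$ on $L^2(\ell)$.

Take any $\psi\ge0$ and $\lambda>0$ such that $B=\{G_A\psi\ge\lambda\}$ is nonempty. Put $a=\operatorname{cap}(A,B)$. Let $q(x)$ be the probability that the reversed chain from $x$ reaches $B$ before $A$.

In the two-sided stationary walk, mark time $t$ if the last visit to $A\cup B$ up to time $t$ was in $B$. The probability that $t$ is marked and $v_t=x$ is $\pi_xq(x)$. Marked intervals begin at rate $a$, start in $B$, and end on reaching $A$. Summing $r\psi$ over them and using the Markov property gives
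$$a\lambda\le\sum_x\ell_xq(x)\psi(x).\tag{5}$$

For $0<s\le1$, the set $B_s=\{q\ge s\}$ is disjoint from $A$. A reversed excursion from $A$ that meets $B_s$ goes on to meet $B$ with probability at least $s$. Hence
$$\ell(B_s)\le\kappa\operatorname{cap}(A,B_s)\le\kappa a/s .$$
Integrating gives $\sum_x\ell_xq(x)^{3/2}\le3\kappa a$.

By (5) and Hölder's inequality, $a\lambda$ is at most both $\|\psi\|_{L^1(\ell)}$ and $(3\kappa a)^{2/3}\|\psi\|_{L^3(\ell)}$. Since $\ell(B)\le\kappa a$,
$$\ell(B)\le\frac{\kappa\|\psi\|_{L^1(\ell)}}\lambda,\qquad\ell(B)\le\frac{9\kappa^3\|\psi\|^3_{L^3(\ell)}}{\lambda^3}.$$
So the positive operator $G_A/\kappa$ has weak types $(1,1)$ and $(3,3)$ with absolute constants. The Marcinkiewicz interpolation theorem gives the $L^2$ bound.

Return to (4). Let $m$ be an $\ell$-median of $u$, and take $A=\{u\le m\}$. Optional stopping gives $(u-m)_+\le G_A|\psi|$. The same argument applies to $-u$. Therefore $\|u\|_\ell\le\|u-m\|_\ell\le C\kappa\|\psi\|_\ell$. Finally, $Pu=u-r\psi$ and $r\le\kappa$. ∎

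For a reversible walk, let
$$\mathcal E(h)=\sum_{\{u,v\}\in E}\pi_uP(u,v)(h_u-h_v)^2,\qquad\rho=\max_{h\text{ nonconstant}}\frac{\operatorname{Var}_\ell h}{\mathcal E(h)}.$$

**Lemma 2.** *A reversible walk has $\rho/C_0\le\kappa\le\max\{\max_ir_i,\,2\rho\}$.*

*Proof.* An $\ell$-centered maximizer $h$ satisfies $h-Ph=rh/\rho$, so Lemma 1 gives $\rho\le C_0\kappa$. Conversely, let $h(x)$ be the probability of reaching $B$ before $A$ from $x$. Then $\mathcal E(h)=\operatorname{cap}(A,B)$ and $\operatorname{Var}_\ell h\ge\frac12\min\{\ell(A),\ell(B)\}$. ∎

### Proof of Theorem 1

The descent inequality controls the loss of node $i$ only at the iterates that $i$ sees. We average those iterates into a point $z_i$, and use Lemma 1 to show that the $z_i$ are close to $\bar w_T$ in $\ell$-mean square.

*Notation.* Rescale and translate so that $\overline L=1$ and $w^*=0$. Put $K=C_0\kappa$ and assume $\gamma K\le1/8$. The functions $g_i=f_i/(N\ell_i)$ are convex and 1-smooth, and $f=\sum_i\ell_ig_i$. The step before projection is $-\gamma r_{v_t}\nabla g_{v_t}(w_t)$. Since $\gamma r\le1$, Condition 1 holds. Write $\delta_t=w_{t+1}-w_t$ and
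$$\xi_i=\nabla g_i(0),\qquad\Phi_i(w)=g_i(w)-g_i(0)-\langle\xi_i,w\rangle,\qquad\Lambda(w)=\langle\nabla f(0),w\rangle .$$
Then $\|\xi\|_\ell=\zeta$ and $f-f(0)=\sum_i\ell_i\Phi_i+\Lambda$. Also $\Phi_i\ge0$ everywhere and $\Lambda\ge0$ on $\mathcal W$. Smoothness gives
$$\|\nabla\Phi_i\|^2\le2\Phi_i,\qquad\Phi_i(w)\le2\Phi_i(z)+\|w-z\|^2.\tag{6}$$
The symbol $\mathsf p$ denotes a factor bounded by a fixed power of $H$. It may change from line to line.

Let $o=v_0$, and let $0=t_0<t_1<\cdots$ be the visit times to $o$. Write $I_m=[t_m,t_{m+1})$ for the $m$th excursion, and $\mathbb E_m$ for expectation given the walk up to $t_m$. An excursion visits $i$ on average $\pi_i/\pi_o$ times.

Continue the run until the first time $T'\ge T$ with $v_{T'}=o$. From any node, the walk reaches $o$ within $2H$ steps with probability at least $1/2$. So the first four moments of $|I_m|$ and of $T'-T$ are at most $\mathsf p$, and $\mathbb ET'\le T+H\le2T$. By Wald's identity, for every fixed function $h$ on $V$,
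$$\mathbb E\sum_{t<T'}r_{v_t}\|h(v_t)\|^2\le2T\|h\|_\ell^2.\tag{7}$$

If a scalar function $u$ solves (4), then
$$r_{v_t}\psi(v_t)w_t=\big[u(v_t)w_t-u(v_{t+1})w_{t+1}\big]+\big[u(v_{t+1})-Pu(v_t)\big]w_{t+1}+Pu(v_t)\delta_t .$$
The middle term is a bounded martingale difference, because $w_{t+1}$ is determined by $v_0,\dots,v_t$. Summing over an excursion gives
$$\mathbb E_m\sum_{t\in I_m}r_{v_t}\psi(v_t)w_t=\mathbb E_m\sum_{t\in I_m}\big(Pu(v_t)-u(o)\big)\delta_t.\tag{8}$$
For vector $\psi$, the same identity holds with inner products.

*Step 1: losses along the walk.* Define
$$\mathcal A=\mathbb E\sum_{t<T'}r_{v_t}(\Phi_{v_t}+\Lambda)(w_t),\qquad\mathcal G=\mathbb E\sum_{t<T'}r_{v_t}\|\nabla g_{v_t}(w_t)\|^2,\qquad\beta=\frac{R^2}{\gamma T}+\gamma K\zeta^2 .$$
By (6) and (7), $\mathcal G\le4\mathcal A+4T\zeta^2$. Expanding $\|w_{t+1}\|^2$ and summing gives
$$\mathbb E\sum_{t<T'}r_{v_t}\langle\nabla g_{v_t}(w_t),w_t\rangle\le\frac{R^2}{2\gamma}+\frac{\gamma K}2\mathcal G .$$
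Let $\psi(i)=\xi_i-\nabla f(0)$, so that $\|\psi\|_\ell\le\zeta$. By convexity,
$$\langle\nabla g_i(w),w\rangle\ge\Phi_i(w)+\Lambda(w)+\langle\psi(i),w\rangle .$$
Using (8), Cauchy–Schwarz, (7) and Lemma 1,
$$\Big|\mathbb E\sum_{t<T'}r_{v_t}\langle\psi(v_t),w_t\rangle\Big|\le\gamma K\zeta\sqrt{2T\mathcal G}+\|u(o)\|R\le\gamma K\Big(T\zeta^2+\frac{\mathcal G}2\Big)+\mathsf p\,\zeta R .$$
Together with $\gamma K\le1/8$, these bounds yield $\mathcal A\le R^2/\gamma+10\gamma KT\zeta^2+\mathsf p\,\zeta R$. Since $T\beta\ge2\zeta R\sqrt T$, for $T\ge H^C$ we obtain
$$\mathcal A\le11T\beta,\qquad\gamma K\mathcal G\le10T\beta.\tag{9}$$

*Step 2: one point for each node.* Put
$$y_m(i)=\frac{\pi_o}{\pi_i}\,\mathbb E_m\sum_{t\in I_m}\mathbf 1\{v_t=i\}w_t,\qquad s_m=\sum_{t\in I_m}r_{v_t}.$$
Sums over $m$ below run over the excursions with $t_m<T$. Let $s=\sum_ms_m$ and $z_i=\frac1s\sum_ms_my_m(i)$.

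The point $y_m(i)$ is an average with total weight one and is known at time $t_m$. Also $\mathbb E_ms_m=1/\pi_o$. Applying Jensen's inequality to $z_i$ and then to $y_m(i)$ gives
$$\mathbb E\Big[s\sum_i\ell_i\Phi_i(z_i)\Big]\le\mathbb E\sum_{t<T'}r_{v_t}\Phi_{v_t}(w_t).\tag{10}$$

*Step 3: comparison with the output.* Let $u^i$ solve (4) for $\psi^i=\mathbf 1_{\{i\}}/\ell_i-1$. Lemma 1 gives $|u^i|\le\mathsf p$. Define
$$M_m(i)=\sum_{t\in I_m}\Big[r_{v_t}\big(y_m(i)-w_t\big)-\big(Pu^i(v_t)-u^i(o)\big)\delta_t\Big].$$
The first part has conditional mean $\mathbb E_m\sum_{t\in I_m}r_{v_t}\psi^i(v_t)w_t$, so $\mathbb E_mM_m(i)=0$ by (8). By the definition of $\bar w_T$, we have $s(z_i-\bar w_T)=X_i+e_i$, where
$$X_i=\sum_{t<T'}Pu^i(v_t)\delta_t,\qquad e_i=\sum_mM_m(i)-u^i(o)(w_{T'}-w_0)+\sum_{T\le t<T'}r_{v_t}(w_t-\bar w_T).$$

We first bound $e_i$. Put $\Gamma_m=\max_j\|\nabla g_j(w_{t_m})\|$. Each update map is nonexpansive and moves the point $w_{t_m}$ by at most $\gamma\kappa\Gamma_m$. Thus $\|w_t-w_{t_m}\|\le\gamma\kappa\Gamma_m(t-t_m)$ for $t\ge t_m$. It follows that
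$$\|y_m(i)-w_{t_m}\|\le\mathsf p\gamma\Gamma_m,\qquad\mathbb E_m\|M_m(i)\|^2\le\mathsf p\gamma^2\Gamma_m^2 .$$

An excursion visits a given node $j$ with probability at least $1/(2H)$. Its length exceeds $4H^2$ with probability at most $1/(4H)$. Whenever it visits $j$, smoothness and $\gamma r\le1$ give
$$\|\nabla g_j(w_{t_m})\|\le\sum_{t\in I_m}\|\nabla g_{v_t}(w_t)\| .$$
Since $r\ge1/H$, Cauchy–Schwarz now yields
$$\Gamma_m^2\le16H^4\,\mathbb E_m\sum_{t\in I_m}r_{v_t}\|\nabla g_{v_t}(w_t)\|^2 .$$
By orthogonality of martingale differences and (9),
$$\mathbb E\|e_i\|^2\le\mathsf p(\gamma^2\mathcal G+R^2)\le\mathsf p\,T\beta.\tag{11}$$

Next we bound $X$. Let $\Omega$ be the event that every node $j$ is visited at least $T\pi_j/2$ times before $T$, and at most $2T\pi_j$ times before $T'$. Apply (4) with $r\psi=\mathbf 1_{\{j\}}-\pi_j$. It shows that the centered visit count is within $\mathsf p$ of a martingale with increments at most $\mathsf p$. Azuma's inequality and the moment bound on $T'-T$ give $\mathbb P(\Omega^c)\le\mathsf p/T^2$.

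Take any vectors $(a_i)$ with $\|a\|_\ell=1$. The function $u=\sum_i\ell_iu^ia_i$ solves (4) for $\psi=a-\sum_i\ell_ia_i$, so $\|Pu\|_\ell\le K$. On $\Omega$,
$$\sum_i\ell_i\langle a_i,X_i\rangle=\sum_{t<T'}\langle Pu(v_t),\delta_t\rangle\le\gamma K\sqrt{2T}\Big(\sum_{t<T'}r_{v_t}\|\nabla g_{v_t}(w_t)\|^2\Big)^{1/2}.$$
This holds for all $a$ on every trajectory in $\Omega$. Taking the supremum over $a$ gives
$$\mathbb E\big[\mathbf 1_\Omega\|X\|_\ell^2\big]\le2T\gamma^2K^2\mathcal G\le3T^2\beta.\tag{12}$$

*Step 4: conclusion.* On $\Omega$, we have $s\ge\sum_{t<T}r_{v_t}\ge T/2$. Apply (6) with $z=z_i$, use the linearity of $\Lambda$, and insert (10)–(12):
$$\mathbb E\big[\mathbf 1_\Omega(f(\bar w_T)-f(0))\big]\le\frac{4\mathcal A}T+\frac8{T^2}\big(3T^2\beta+\mathsf p\,T\beta\big)\le\Big(68+\frac{\mathsf p}T\Big)\beta .$$
The error never exceeds $R^2/2+\zeta R\le T\beta$, so $\Omega^c$ contributes at most $\mathsf p\beta/T$. Taking $T\ge H^C$ completes the proof. ∎

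### Proof of Theorem 2

As in [5], we force the walk to alternate between two places. Let $\mathcal W$ be the ball of radius $R/2$ about $w^*=0$, and let $w_0=(R/2,0,0)$. Write $w=(x,y,z)$. In both constructions below, $z$ remains zero and the projection is never active.

Suppose first that $\kappa=b/\operatorname{cap}(A,B)$, where $b=\min\{\ell(A),\ell(B)\}$. Put $n=2+4T\operatorname{cap}(A,B)$, and choose the acute angle $\theta$ with $\sin^2\theta=1/(2n)$. Set
$$f_i(w)=\frac{L_i}2\cdot\begin{cases}y^2,&i\in A,\\(y\cos\theta-x\sin\theta)^2,&i\in B,\\z^2,&\text{otherwise.}\end{cases}$$
A step in $A$ moves $w$ part or all of the way to its projection on the line at angle $0$. A step in $B$ does the same for the line at angle $\theta$. Other steps do nothing. All iterates therefore stay in the sector between the two lines.

Delete the visits outside $A\cup B$, and split the remaining visits into maximal runs within one set. A run preserves the component of $w$ along its line, so it multiplies $\|w\|$ by at least $\cos\theta$. From stationarity, the expected number of switches between runs is at most $2T\operatorname{cap}(A,B)$. Hence, from some starting node, there are at most $n-1$ runs with probability at least $1/2$.

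On this event every iterate has $x\ge(R/2)\cos^n\theta$, and so does the output. The output lies in the sector and makes an angle of at least $\theta/2$ with one of the lines. Its error is at least
$$\frac{\overline Lb}2\cdot\frac{R^2}4\cos^{2n}\theta\,\sin^2\frac\theta2\ge\frac{\overline LbR^2}{128n}.$$
Since $T\ge2H$, we have $n\le6T\operatorname{cap}(A,B)$, which proves the claim in this case.

Otherwise $\kappa=\ell_j/\pi_j$ for some $j$. Put $n=2T\pi_j\ge4$. Give node $j$ the loss $\frac{L_j}2\big(z^2+\frac{x^2}{2n}\big)$, and every other node the loss $\frac{L_i}2z^2$. From some starting node, $j$ is visited at most $n$ times with probability at least $1/2$. Then all iterates have $x\ge R/4$, and the error is at least $\overline L\ell_jR^2/(64n)=L_{\rm eff}R^2/(128T)$. ∎

### Proof of Theorem 3

Consider any walk with $P(v,j)\le1/\deg v$ on edges. The capacity between $\{j\}$ and its complement is the rate of entering $j$. Since $\ell_j\le1/2$,
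$$\ell_j\le\kappa\sum_{v\sim j}\frac{\pi_v}{\deg v}.\tag{13}$$
Let $j$ be the node that receives a fixed largest entry of the list. Given $j$, symmetry gives $\mathbb E[\pi_v\mid j]\le1/(N-1)$ for $v\ne j$. Moreover, $j$ is uniform and $\sum_j\sum_{v\sim j}1/\deg v=N$. The sum in (13) therefore has expectation at most $1/(N-1)$.

By Markov's inequality, with probability at least $1-\varepsilon$,
$$\kappa\ge\varepsilon(N-1)\ell_j\ge\frac\varepsilon2\cdot\frac{\sup L}{\overline L}.\qquad∎$$

### Proof of Theorem 4

Note that $\ell(S)=kL_{[k]}/(N\overline L)$.

*(a)* Let $\bar h$ be the uniform mean of a function $h$. By (2) and (3), each edge weight $\pi_uP(u,v)$ is at least one third of its value for the uniform target. Since $\ell_i\le\ell(S)/k$ outside $S$,
$$\sum_{i\notin S}\ell_i(h_i-\bar h)^2\le3\frac{L_{[k]}}{\overline L}\,t_{\rm rel}\,\mathcal E(h).$$
The values $F_v$ increase toward the root, so the edge from $v$ to its parent $v'$ has weight at least $F_v/(3Z)$. Jensen's inequality, followed by Cauchy–Schwarz along tree paths, gives
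$$\sum_{i\in S}\ell_i(h_i-\bar h)^2\le2\sum_i\nu_i(h_i-h_1)^2\le2D\sum_{v\ne1}F_v(h_v-h_{v'})^2\le6DZ\,\mathcal E(h).$$
Each $\nu_i$ contributes to at most $D+1$ of the $F_v$, and $k\le2N/\Delta_{\min}$. Hence
$$Z\le2\ell(S)\Delta_{\max}(D+1)\le4(D+1)\frac{\Delta_{\max}}{\Delta_{\min}}\frac{L_{[k]}}{\overline L}.$$
Adding the two sums bounds $\rho$. Since $r_i\le3$, Lemma 2 finishes the proof.

*(b)* Break ties by position in the list, so that $S$ is a uniformly random $k$-set. The number $Y_v$ of neighbors of $v$ in $S$ is hypergeometric, with mean $k\deg(v)/N\ge1$. The Chernoff bound gives $\mathbb P(Y_v\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EY_v$. So, with probability at least $1-N^{-5}$,
$$\frac{Y_v}{\deg v}\le\frac{6k\log_2N}N\quad\text{for all }v.$$
This event does not depend on the walk. On it, summing (13) over $j\in S$ gives $\ell(S)\le6\kappa k\log_2N/N$. ∎

### Proof of Theorem 5

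*(a)* Put $a_v=\pi_v/\deg v$, and let $a$ range over the simplex $a\ge0$, $\sum_va_v\deg v=1$. By (2),
$$\frac1\rho=\min_{\operatorname{Var}_\ell\phi=1}\ \sum_{\{u,v\}\in E}\min\{a_u,a_v\}\|\phi_u-\phi_v\|^2 .$$
The sum is continuous and concave in $a$, and linear in the Gram matrix of the centered map $\phi$. Both variables range over compact convex sets. By the minimax theorem, we may maximize over $a$ first.

Decomposing $a$ into its level sets shows that, for fixed $\phi$, the maximum is attained at $a=\mathbf 1_X/\sum_{v\in X}\deg v$ for some set $X$. Therefore $\max_a1/\rho=1/U_{\rm MH}$.

Every target thus has $\rho\ge U_{\rm MH}$. Averaging an optimal target with $\ell$ gives a positive target with $\rho\le2U_{\rm MH}$ and $r\le2$. Now apply Lemma 2 and $\kappa\ge1$.

*(b)* The edge weights $c_{uv}=\pi_uP(u,v)$ of a reversible walk sum to at most $1/2$. The same minimax argument, which here is the duality of [8], gives $\max_c1/\rho=1/(2U_{\rm rev})$. For optimal weights, set
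$$\pi_u=\frac12\Big(\ell_u+\sum_vc_{uv}\Big),\qquad P(u,v)=\frac{c_{uv}}{2\pi_u}\quad(u\ne v).$$
This chain has $r\le2$ and $\rho=4U_{\rm rev}$. It is irreducible because $\rho$ is finite. Lemma 2 gives the first claim.

The bound $U_{\rm rev}\le\mu_2/2$ is immediate. Bourgain's theorem [13] provides a Euclidean embedding with
$$\frac{c\operatorname{dist}(i,j)}{\log N}\le\|\phi_i-\phi_j\|\le\operatorname{dist}(i,j),$$
which gives the lower bound on $U_{\rm rev}$.

*(c)* A finite Euclidean metric is a nonnegative combination of cut metrics. Write the embedded distance as $\sum_X\alpha_X|\mathbf 1_X(i)-\mathbf 1_X(j)|$. A stationary step has embedded length at most one, so $\sum_X2\alpha_X\operatorname{cap}(X,X^c)\le1$. Consequently,
$$\frac{c\mu_1}{\log N}\le\sum_X2\alpha_X\ell(X)\ell(X^c)\le\kappa.\qquad∎$$

## VI. Examples

The following orders come from the theorems, not from simulation.

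*Heavy-tailed data.* Place the constants $\sqrt{N/j}$, $j=1,\dots,N$, at random on a $\Delta$-regular expander. Then $\overline L\asymp1$, $\sup L=\sqrt N$ and $L_{[k]}\asymp\sqrt\Delta$.

| Sampling rule | $L_{\rm eff}$ |
|---|---|
| Uniform MH walk | $\Theta(\sqrt N)$ |
| Weighted MH walk of [1], with probability at least $0.9$ | $\Omega(\sqrt N)$ |
| Algorithm 1 | $O(\sqrt\Delta\,\log^2N)$ |
| Every MH target, with high probability | $\Omega(\sqrt\Delta/\log N)$ |
| Best reversible walk | $O(\log^2N)$ |

The first row uses Lemma 2, with $\max_ir_i=\sup L/\overline L$ and $\rho\le t_{\rm rel}\max_ir_i$. On sparse expanders, a better target recovers the gain sought in [1], up to logarithms. On dense ones, the uniform-neighbor proposal must change as well.

*The factor $D^2$ is needed.* On a bounded-degree expander, let two randomly placed nodes each hold a third of $\sum_iL_i$. Here $L_{[k]}\asymp\overline L$, and with high probability the two nodes are at distance $\Omega(\log N)$. Taking $\phi$ to be the distance from one of them gives $U_{\rm rev}=\Omega(\log^2N)$. Theorem 4(a) is therefore tight in this case, and Algorithm 1 is within a constant factor of the best reversible walk.
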